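\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{Nearly optimal subsampling of an arbitrary unitary matrix\\ for signals with random support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable density subsampling usually selects rows of a unitary $K\times K$ matrix by minimising a sufficient condition for recovery. We ask how many rows are actually needed. We consider non-adaptive isolated measurements, $\ell_2$-stable recovery, and supports of size $S$ drawn from the rejective sampling model with arbitrary weights. The answer is governed by $S$ and by the value $\Delta$ of a linear programme that only involves sets of $O(1/\varepsilon)$ columns. Every mask, with every decoder, needs at least a constant times $S+\Delta$ rows. Conversely, for fixed $\varepsilon>0$ and a fixed stability constant, we give a polynomial-time design and decoder that use $O((K^\varepsilon S+\Delta)\log K\log(1/\eta))$ rows, where $\eta$ is the relative error allowed in the absence of noise. Compared with the lower bound, the stability constant and the failure probability grow by factors independent of $K$, and the latter by an additional $1/K$. Neither incoherence nor random signs are assumed. An example shows that the adapted density built from coherences can need order $K$ rows when $K^{\varepsilon}$ suffice.
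\end{abstract}

\section{Compressed Sensing}

Let $A_0\in\C^{K\times K}$ be unitary with rows $a_k$. The task of compressed sensing is to reconstruct an $S$-sparse vector $x$ from few entries of $A_0x$ \cite{crt,donoho}. Uniformly drawn rows work well when all entries of $A_0$ are small. For other matrices one draws row $k$ with probability proportional to $\|a_k\|_\infty^2$, and about $S\sum_k\|a_k\|_\infty^2$ rows suffice, up to logarithms \cite{rauhut,puy,kw}. Better densities exist when the support of $x$ is known \cite{ahpr,bbw,abb}.

Ruetz \cite{ruetz} replaced knowledge of the support by knowledge of its distribution. In his model index $j$ is active with probability roughly $p_j$ and the signs are random. He showed that $\ell_1$-minimisation succeeds under
\begin{equation}\label{eq:old}
\pi_k\propto\max\{a_kD_pa_k^\star,\ \|a_k\|_\infty^2\},\qquad
m\gtrsim\Big(S+\sum_k\|a_k\|_\infty^2\Big)\log^3K,
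\end{equation}
where $m$ rows are drawn from $\pi$ and $D_p=\operatorname{diag}(p)$.

These densities are optimal in the sense that they minimise a particular upper bound. The same holds for recent optimised schemes for sparse, generative and general priors \cite{pssy,psy,rhsa}. The survey \cite{acdm} leaves optimal sampling for unknown supports open. Methods that learn a mask from data \cite{gozcu,sherry} come without a comparison to the best mask, and the instance optimality theorem of \cite{jalal} uses Gaussian measurements. So the question behind \eqref{eq:old} remains: given $A_0$ and $p$, how many rows does the best mask need, and can we find a comparable one?

\section{Contribution}

We answer this question for stable recovery from isolated measurements, for every unitary matrix and every weight vector. The answer holds up to a factor $K^\varepsilon$, logarithms, and constant-factor losses in stability and failure probability. To our knowledge it is the first efficient design with a guarantee against all masks and all decoders in this setting.

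The coherence term in \eqref{eq:old} has to be replaced by the cost of distinguishing small sets of columns that are likely to be active. This cost is a linear programme, and its necessity is easy to see. The main work is to show that there is essentially no other obstruction: once sets of $O(1/\varepsilon)$ columns can be told apart, order $K^\varepsilon S$ further rows take care of all larger ones, up to logarithms.

Several ingredients have precedents. Solving small regressions in a graph of strongly correlated columns is the idea of graphlet screening \cite{jzz}, which assumes a sparse Gram matrix. Random supports are exploited for arbitrary fixed designs in \cite{cms}, with prediction error as the goal. Correlating with a modified dictionary appears in \cite{sv}, medians over fresh batches in \cite{ik}, and approximate model projections in \cite{his}. Lemma~\ref{lem:cover} is an elementary case of the duality behind fractional expectation thresholds \cite{tal,fknp}. Lemma~\ref{lem:sub} is a uniform relative of the submatrix bounds in \cite{rs}, proved by Maurey's sampling method as in \cite{rv}.

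Section~\ref{sec:not} fixes the setting, Section~\ref{sec:main} states the theorem and Section~\ref{sec:special} evaluates it on examples. The proof is in Appendix~\ref{sec:proof}.

\section{Notation and setting}\label{sec:not}

We write $\mathbb K=\{1,\dots,K\}$ with $K\ge2$, and $\phi_j$ for the columns of $A_0$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix, and $\star$ is the conjugate transpose. For a set $T$, $\one_T$ is its indicator and $x_T$ is the restriction of $x$ to $T$. The submatrix of $X$ with rows $T$ and columns $I$ is $X_{T,I}$, and $D_\theta=\operatorname{diag}(\theta)$.

\begin{definition}[Rejective sampling]
Let $p\in(0,1]^K$ have integer sum $S\ge1$. In the Bernoulli model each $j$ belongs to $I$ independently with probability $p_j$. The rejective model is the Bernoulli model conditioned on $|I|=S$. Unless stated otherwise $I$ follows the rejective model, and $P_T:=\P(T\subseteq I)$.
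\end{definition}

The available data are $y=A_0x+\xi$, where $\xi\in\C^K$ is an arbitrary perturbation.

\begin{definition}[Schemes]
A scheme consists of a random mask $\Omega\subseteq\mathbb K$, chosen independently of the data, and a decoder that computes $\hat x$ from $y_\Omega$. The two may share randomness. Its cost is $\E|\Omega|$. It \emph{$(C,\eta)$-recovers} a set $T$ if, for every $x$ supported in $T$ and every $\xi$,
\begin{equation}\label{eq:rec}
\P\big(\|\hat x-x\|\le C\|\xi\|+\eta\|x\|\big)\ge 9/10 .
\end{equation}
We let $m^*(C,\delta)$ be the infimal cost of a scheme that $(C,1/10)$-recovers the random set $I$ with probability at least $1-\delta$.
\end{definition}

In $m^*$ the law of the mask is unrestricted, the decoder may take any amount of time, and both may depend on $A_0$ and $p$. The guarantee \eqref{eq:rec} is a form of instance optimality in probability \cite{cdd}. It covers compressible signals, because coefficients outside $T$ can be moved into $\xi$. Some stability has to be demanded: without it, $2S$ rows of a generic matrix determine every $S$-sparse vector.

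For $\omega\in[0,\infty)^K$ and a unit vector $h$ put
\[
V_\omega(h):=\sum_k\min\{|a_kh|^2,\ \omega_k\}.
\]
If row $k$ is measured with probability about $\omega_k$, this is the part of the energy of $h$ that cannot hide in rarely measured rows.

\begin{definition}[Local programme]
The variables are $\omega\in[0,\infty)^K$ and numbers $z_T\ge0$ for $1\le|T|\le t$. For any set $U$ write $Z(U)=\sum_{T\subseteq U}z_T$. For $\alpha\in(0,1]$ and $\beta\ge0$, let $\Delta_t(\alpha,\beta)$ be the minimum of $\sum_k\omega_k$ subject to $\sum_Tz_TP_T\le\beta$ and
\begin{equation}\label{eq:lp}
V_\omega(h)\ge\alpha\big(1-Z(T_1)-Z(T_2)\big)
\end{equation}
for all $|T_1|,|T_2|\le t$ and all unit vectors $h$ supported in $T_1\cup T_2$.
\end{definition}

Setting $z_T=1$ gives up on all supports that contain $T$, at the price $P_T$. Any two small sets on which we have not given up must be distinguishable. With auxiliary variables for the minima, this is a linear programme with one constraint for each $h$. For fixed $t$ and $\alpha$, a net of polynomially many $h$ is enough for our purposes.

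\section{Main result}\label{sec:main}

\begin{theorem}\label{thm}
Let $\varepsilon\in(0,1)$, $C\ge1$ and $\delta\in(0,1/2)$, and put
\[
t=\lceil12/\varepsilon\rceil,\qquad \Delta=\Delta_t\big(1/(2C^2),\ 2^{t+1}\delta\big).
\]
There is a constant $c_1$, depending only on $\varepsilon$ and $C$, such that the following holds for every unitary $A_0$ and every weight vector $p$.
\begin{enumerate}
\item[(a)] $m^*(C,\delta)\ge\max\{2S/5,\ \Delta/2\}$.
\item[(b)] For every $\eta\in(0,1/10]$ there is a scheme that measures at most
\[
c_1\,(K^\varepsilon S+\Delta)\log K\,\log(1/\eta)
\]
rows and $(c_1,\eta)$-recovers $I$ with probability at least $1-2^{t+3}\delta-1/K$. Its mask is either all of $\mathbb K$ or consists of independent draws from one density. For fixed $\varepsilon$ and $C$, design and decoding take time polynomial in $K$ and $\log(1/\eta)$.
\end{enumerate}
\end{theorem}

Running time refers to real arithmetic. We count an eigendecomposition, and the solution of a linear or semidefinite programme of polynomial size, as polynomial time. Combining the two parts gives the comparison with the best mask.

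\begin{corollary}
The scheme in Theorem~\ref{thm}(b) measures at most
\[
5c_1K^\varepsilon\log K\,\log(1/\eta)\cdot m^*(C,\delta)
\]
rows. Its stability constant is $c_1$ instead of $C$, and its failure probability over supports is at most $2^{t+3}\delta+1/K$ instead of $\delta$.
\end{corollary}

\begin{remark}
On the supports covered by (b), the proof gives probability $1-1/K$ in \eqref{eq:rec}. By Fubini's theorem, for any joint law of coefficients and perturbations on these supports, most draws of the mask work for most signals. One mask can therefore be fixed and reused.
\end{remark}

The scheme works as follows. We shrink the entries of each column that are much larger than $\sqrt{\omega_k}$. The resulting test vectors can be correlated with the data from few samples, but they are no longer orthogonal to the other columns. By Bessel's inequality each of them has boundedly many strong correlations. This defines a directed graph in which, after setting aside $O(K^\varepsilon S)$ columns, the support meets each neighbourhood in at most $t$ indices. The programme guarantees that these indices can be found by a local search. Weak correlations are treated as a perturbation, and the procedure is iterated on the residual.

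\section{Special cases}\label{sec:special}

\subsection{Incoherent matrices}
The choice $z=0$ and $\omega_k=2t\|a_k\|_\infty^2$ is always feasible, so
\[
\Delta\le2t\sum_k\|a_k\|_\infty^2 .
\]
Up to a constant, $\Delta$ is thus never larger than the coherence term in \eqref{eq:old}. When that term is $O(S)$, as for the Fourier matrix, the count in \eqref{eq:old} is already within logarithms of $S$ and is smaller than ours.

\subsection{Identity matrix}
For $A_0=\Id$ and positive weights, the density \eqref{eq:old} is uniform, whatever $p$ is. Now let $U$ be any set with $\E|I\setminus U|\le2^{t+1}\delta$. Taking $\omega=\one_U$ and $z_{\{j\}}=1$ for $j\notin U$ gives $\Delta\le|U|$. The programme discards unlikely coordinates, which the coherence cannot do.

\subsection{A birthday threshold}
Even for uniformly distributed supports, \eqref{eq:old} can be far from optimal. Fix $r\ge2$ and split $K=2rN$ coordinates into $N$ groups of size $2r$. On each group apply a unitary matrix whose first row is constant. Keep the $N$ first outputs as \emph{private rows}, and apply a unitary Fourier transform to the other $(2r-1)N$ outputs. Call the resulting matrix $A_0$, and let $p_j=S/K$.

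\begin{proposition}\label{prop}
Let $C\ge1$, $\delta\in(0,1/2)$ and $\alpha\le1/r$.
\begin{enumerate}
\item[(i)] If $t<r$, or if $S\le\frac14\beta^{1/r}K^{1-1/r}$, then $\Delta_t(\alpha,\beta)\le4tr$.
\item[(ii)] If $S\ge8K^{1-1/r}$, then $m^*(C,\delta)\ge N/(8C^2)$.
\item[(iii)] For every $S$, a scheme that makes $m$ draws from the density \eqref{eq:old} and $(C,1/10)$-recovers some set of size $S$ has $m\ge K/(30r^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\omega_k=2t/N$ on the Fourier rows and $\omega_k=0$ elsewhere. If $t\ge r$, put $z_T=1$ for the $r$-subsets of each group. Their price is at most $N4^r(S/K)^r\le\beta$. If $Z(T_1)=Z(T_2)=0$, then $h$ has at most $2r-2$ entries in each group, so the Fourier rows carry energy at least $1/r$. Since $h$ meets at most $2t$ groups, each of these rows carries at most $2t/N$. Hence $V_\omega(h)\ge1/r$.

(ii) Suppose the cost is below $N/(8C^2)$. Then more than $N/2$ private rows are measured with probability below $1/(4C^2)$. The constant unit vector on such a group is supported, after applying $A_0$, on its private row. By Lemma~\ref{lem:nec}(i), one of the two halves of the group is not recovered. By negative association (fact (F1) below), $I$ contains none of these halves with probability at most $(1-(S/2K)^r)^{N/2}<1/2$.

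(iii) The maximum in \eqref{eq:old} lies in $[1/(2r),1]$ for a private row and is at most $2rS/K$ for a Fourier row. So the rows that do not vanish on a given set of size $S$ have total probability at most $12r^3S/K$. Apply Lemma~\ref{lem:nec}(ii).
\end{proof}

For $r=2$, bounded $S$ and fixed $\delta$, Theorem~\ref{thm} uses $O(K^\varepsilon\log K\log(1/\eta))$ rows, while \eqref{eq:old} needs order $K$ with any decoder. At $S\asymp\sqrt K$ the optimum jumps to order $K$, because two active indices start to share a group.

The example also explains the factor $K^\varepsilon$. For $r=t+1$ and $S=\lceil8K^{1-1/r}\rceil$, the programme has bounded value while $m^*$ is of order $K^{1/(t+1)}S$. So for this programme the relation $t\asymp1/\varepsilon$ cannot be improved.

\section{Discussion}

For randomly supported signals, the cost of subsampling a unitary matrix splits into a term for the sparsity and a term for distinguishing small, likely sets of columns. Both are necessary, and together they are sufficient up to the losses stated in Theorem~\ref{thm}.

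This is a statement about sample complexity and polynomial time. The constants and the exponent of the running time are very large, and we make no claim about numerical performance. The decoder is not $\ell_1$-minimisation, and it reaches relative error $\eta$ rather than exact recovery. Blocks of measurements and strongly correlated supports are not covered. It also remains open whether a different programme can replace $K^\varepsilon$ by a power of $\log K$.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Put $\alpha=1/(2C^2)$, $L=\log K$ and $\kappa=K^{-\varepsilon}$. Constants, including those hidden in $\lesssim$, depend only on $\varepsilon$ and $C$. In part (b) we may assume that $K$ exceeds a large constant and that $\log(1/\eta)\le K$, since otherwise we can measure all rows. We use three known facts.

\begin{itemize}
\item[(F1)] Independent Bernoulli variables conditioned on their sum are negatively associated \cite{jp}. In particular, increasing events on disjoint sets of indices are negatively correlated, and so are decreasing ones. Applying this after conditioning on $T\cap T'\subseteq I$ gives $P_{T\cup T'}P_{T\cap T'}\le P_TP_{T'}$.
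\item[(F2)] A sum of independent Bernoulli variables with integer mean has its mode at the mean \cite{darroch}. Hence any event is at most $K+1$ times as likely in the rejective model as in the Bernoulli model.
\item[(F3)] Let $0\preceq W_j\preceq R\,\Id$ be matrices of size at most $K$, and let $\|\sum_jp_jW_j\|\le\mu R$ with $\mu\le t$. In the Bernoulli model, $\P(\|\sum_{j\in I}W_j\|\ge tR)\le K(e\mu/t)^t$. This is the matrix Chernoff inequality \cite{tropp}.
\end{itemize}

\subsection{The lower bound}

\begin{lemma}\label{lem:nec}
Suppose a scheme $(C,1/10)$-recovers $T_1$ and $T_2$, and let $q_k=\P(k\in\Omega)$.
\begin{enumerate}
\item[(i)] Every unit vector $h$ supported in $T_1\cup T_2$ has $V_{2q}(h)\ge\alpha$.
\item[(ii)] The sum $m_1$ of the $q_k$ over the rows that do not vanish on $T_1$ is at least $2|T_1|/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $f=A_0h$ and $R=\{k:|f_k|^2>2q_k\}$. Then $\sum_{k\in R}q_k\le1/2$. Put $x=h_{T_1}$ and $x'=x-h$, which is supported in $T_2$. The data $A_0x$ and $A_0x'+f_{R^c}$ differ only on $R$. Run the scheme on both with the same randomness. With probability at least $1/2-2/10$, the mask misses $R$ and both runs succeed. Their outputs then agree, so
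\[
1=\|x-x'\|\le C\|f_{R^c}\|+\sqrt2/10 .
\]
Thus $V_{2q}(h)\ge\|f_{R^c}\|^2\ge1/(2C^2)$.

(ii) Let $x$ be uniform on the unit sphere of $\C^{T_1}$ and let $\xi=0$. Let $x^\perp$ be the projection of $x$ onto the kernel of the measured rows. Then $\E(1-\|x^\perp\|^2)\le m_1/|T_1|$. Given the mask, $x$ and $x-2x^\perp$ have the same law and the same data. One of them is at distance at least $\|x^\perp\|$ from the output. By Markov's inequality, the error is at least $1/\sqrt2$ with probability at least $\frac12(1-2m_1/|T_1|)$. This probability cannot exceed $1/10$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\mathcal B$ be a family of nonempty sets of size at most $t$. If $I$ contains a member of $\mathcal B$ with probability at most $\delta\le1/2$, then there is $z\ge0$ with $\sum_Tz_TP_T\le2^{t+1}\delta$ and $Z(B)\ge1$ for all $B\in\mathcal B$.
\end{lemma}

\begin{proof}
By linear programming duality, the least possible price equals $W=\sum_B\nu_B$ for some $\nu\ge0$ on $\mathcal B$ that satisfies $\sum_{B\supseteq T}\nu_B\le P_T$ for all nonempty $T$. Assume $W>0$. Let $Y=\sum_{B\subseteq I}\nu_B/P_B$, summed over the $B$ with $\nu_B>0$. Then $\E Y=W$. Using (F1), and grouping the pairs by $T=B\cap B'$,
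\[
\E Y^2\le\sum_{B,B'}\frac{\nu_B\nu_{B'}}{P_{B\cap B'}}
\le W^2+\sum_B\nu_B\sum_{\emptyset\ne T\subseteq B}\ \sum_{B'\supseteq T}\frac{\nu_{B'}}{P_T}
\le W^2+2^tW .
\]
Hence $\delta\ge\P(Y>0)\ge W/(W+2^t)$, which gives $W\le2^{t+1}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Take any scheme admitted in the definition of $m^*(C,\delta)$. It recovers some set of size $S$, so its cost is at least $2S/5$. Subsets of recovered sets are recovered. We can therefore apply Lemma~\ref{lem:cover} to the sets of size at most $t$ that are not recovered. By Lemma~\ref{lem:nec}(i), the resulting $z$ and $\omega=2q$ satisfy \eqref{eq:lp}. So $\Delta$ is at most twice the cost.
\end{proof}

\subsection{A uniform bound for random submatrices}

The decoder will select rows of a matrix after seeing the data. We therefore need a bound that holds for all selections at once.

\begin{lemma}\label{lem:sub}
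Let $X$ be a $K\times K$ matrix with entries of modulus at most $1$, let $\tau\ge1/K$, and let $I$ follow the Bernoulli model. For large $K$, with probability at least $1-K^{-4}$, every $\theta\in[0,1]^K$ with
\begin{equation}\label{eq:hyp}
\max_i\sum_j\theta_j|X_{ji}|^2\le\tau,\qquad\|D_\theta^{1/2}XD_p^{1/2}\|^2\le\tau
\end{equation}
satisfies $\|D_\theta^{1/2}X_{:,I}\|^2\lesssim L^5\tau$.
\end{lemma}

\begin{proof}
First let $\theta=\one_T$. This step does not use the bound on the entries, so we may rescale to $\tau=1$. Let $\sigma\in\{0,\pm1\}^K$ be supported on $n\ge1$ indices of $T$, and put $f=X^{\mathsf T}\sigma$. Then $|f_i|\le\sqrt n$ and $\sum_ip_i|f_i|^2\le n$.

Fix $\lambda=2^{-a}\sqrt n$ with an integer $0\le a\le\log_2K$. Let $X'$ be $X$ with all entries of modulus above $8/\lambda$ set to zero. Each column of $X$ has norm at most $1$ on $T$, so this changes each $f_i$ by at most $\lambda/8$. Keep each index in the support of $\sigma$ independently with probability $\rho=\min\{1,cL/\lambda^2\}$. Call the resulting set $Q$ and put
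\[
\tilde f_i=\rho^{-1}\sum_{j\in Q}\sigma_jX'_{ji}.
\]
If $\rho<1$, the summands are bounded by $8\lambda/(cL)$ and the variance is at most $\lambda^2/(cL)$. For a large absolute constant $c$, the inequalities of Bernstein and Markov give a choice of $Q$ with
\[
|Q|\le s:=2cLn/\lambda^2,\qquad\max_i|\tilde f_i-f_i|\le\lambda/4 .
\]
The same is immediate if $\rho=1$.

The set $\{i:|\tilde f_i|\ge3\lambda/4\}$ contains $\{i:|f_i|\ge\lambda\}$ and is contained in $\{i:|f_i|\ge\lambda/2\}$. Its $p$-mass is thus at most $4n/\lambda^2$. Given $n$ and $\lambda$ it is determined by $\sigma_Q$, so at most $(2K+1)^s$ such sets arise. By Chernoff's inequality, each of them contains more than $c'Ls$ elements of $I$ with probability at most $2^{-c'Ls}$. Take $c'$ large and a union bound over these sets, $n$ and $\lambda$. With probability at least $1-K^{-5}$, simultaneously for all $T$, $\sigma$ and $\lambda$,
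\[
|\{i\in I:|f_i|\ge\lambda\}|\lesssim L^2n/\lambda^2 .
\]
The indices below the smallest $\lambda$ contribute at most $4n$ to $\|f_I\|^2$. Summing over $\lambda$ gives $\|f_I\|^2\lesssim L^3n$.

A real vector $v$ supported in $T$ equals $\int_0^\infty\operatorname{sign}(v)\one_{\{|v|>u\}}\,du$, and
\[
\int_0^\infty|\{|v|>u\}|^{1/2}du\le\sqrt{1+L}\,\|v\| .
\]
Treating real and imaginary parts separately, we get $\|X_{T,I}\|^2\lesssim L^4$.

For general $\theta$, the rows with $\theta_j\le K^{-3}$ contribute at most $1/K\le\tau$ to the squared norm. Split the others into the $O(L)$ sets $T_a=\{j:2^{-a-1}<\theta_j\le2^{-a}\}$. The vector $\one_{T_a}$ satisfies \eqref{eq:hyp} with $2^{a+1}\tau$ in place of $\tau$. Apply the first step at each of these levels and add the squared norms with weights $2^{-a}$.
\end{proof}

\subsection{Test vectors and the sampling density}

Solve the local programme with $h$ restricted to an $(\alpha/8)$-net of each unit sphere. This is a linear programme of polynomial size, and its value is at most $\Delta$. The numbers $P_T$ are ratios of coefficients of products of linear polynomials, so they are computable in polynomial time. Add $1/K$ to every $\omega_k$.

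Call $T$ \emph{good} if $|T|\le t$ and $Z(T)\le1/4$. Since $V_\omega$ is $2$-Lipschitz on the unit sphere, every unit vector $h$ supported in the union of two good sets has
\begin{equation}\label{eq:vis}
V_\omega(h)\ge\alpha/4 .
\end{equation}
Moreover $\E Z(I)\le2^{t+1}\delta$. By Markov's inequality,
\begin{equation}\label{eq:good}
\P(\text{all subsets of $I$ of size at most $t$ are good})\ge1-2^{t+3}\delta .
\end{equation}

\paragraph{Truncation.}
Let $\Lambda=e^{32t/\alpha}$. Define $\psi(s)=1$ for $s\le\Lambda$ and $\psi(s)=0$ for $s\ge\Lambda^2$, and let $\psi$ be affine in $\log s$ in between. Let $\tilde A$ have entries $\psi(|a_{kj}|^2/\omega_k)\,a_{kj}$ and columns $\tilde\phi_j$. Then $|\tilde\phi_j(k)|^2\le\Lambda^2\omega_k$, and $\zeta_j:=\phi_j-\tilde\phi_j$ has norm at most $1$.

\begin{lemma}\label{lem:pos}
If $h$ is supported in the union of two good sets, then $\operatorname{Re}\,h^\star\tilde A^\star A_0h\ge\alpha\|h\|^2/8$.
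\end{lemma}

\begin{proof}
Let $\|h\|=1$ and $f=A_0h$. Put $\bar a_k=\max\{|a_{kj}|:h_j\ne0\}$ and $\bar\psi_k=\psi(\bar a_k^2/\omega_k)$. We have $\sum_k\bar a_k^2\le2t$. For $j$ in the support of $h$,
\[
\big|\psi(|a_{kj}|^2/\omega_k)-\bar\psi_k\big|\,|a_{kj}|
\le\frac{2|a_{kj}|\log(\bar a_k/|a_{kj}|)}{\log\Lambda}\le\frac{\bar a_k}{\log\Lambda}.
\]
Therefore
\[
\operatorname{Re}\,h^\star\tilde A^\star A_0h
\ge\sum_k\bar\psi_k|f_k|^2-\frac{\|h\|_1}{\log\Lambda}\sum_k\bar a_k|f_k|
\ge\sum_k\bar\psi_k|f_k|^2-\frac{2t}{\log\Lambda}.
\]
The rows with $\bar\psi_k<1$ have $\omega_k<\bar a_k^2/\Lambda$, so their $\omega$-mass is at most $2t/\Lambda$. By \eqref{eq:vis}, the last sum is at least $\alpha/4-2t/\Lambda$. Both error terms are at most $\alpha/16$.
\end{proof}

\paragraph{The graph.}
Let $\vartheta=\alpha/(2400t^2)$. Draw an edge $v\to i$ if $i\ne v$ and $|\zeta_v^\star\phi_i|>\vartheta$. By Bessel's inequality, all out-degrees are at most $\vartheta^{-2}$. The set $B_0(j)$ of indices reachable from $j$ in at most $2t$ steps includes $j$ and has at most $b:=\lceil1+\vartheta^{-2}\rceil^{2t}$ elements. Put
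\[
p'_v=\sum_{j:\,v\in B_0(j)}p_j ,\qquad\text{so that}\qquad p'_v\ge p_v,\quad\sum_vp'_v\le bS .
\]

\paragraph{Exceptional columns.}
Let $\Pi$ be the spectral projection of $\sum_vp'_v\zeta_v\zeta_v^\star$ onto its eigenvalues above $\kappa$. Its rank is at most $bS/\kappa$. Define
\[
H=\{i:\ p'_i>\kappa\ \text{ or }\ \|\Pi\phi_i\|>\vartheta\},\qquad J=\mathbb K\setminus H .
\]
Then $|H|\lesssim S/\kappa$. Let $\Pi_H$ project onto the span of the $\phi_i$ with $i\in H$. The test vectors are $u_v=\phi_v$ for $v\in H$ and
\[
u_v=\phi_v-\zeta'_v,\qquad\zeta'_v=(\Id-\Pi_H)(\Id-\Pi)\zeta_v\qquad(v\in J).
\]
For $v\in J$ we have $\|u_v\|\le2$ and $\Pi_Hu_v=0$. Also $\sum_{v\in J}p'_v\zeta'_v\zeta_v'^\star\preceq\kappa\,\Id$.

Let $\ell_k$ be the diagonal entries of the projection onto $\mathcal W=\operatorname{ran}\Pi+\operatorname{ran}\Pi_H$. Then $\sum_k\ell_k\lesssim S/\kappa$. For $v\in J$ the vector $u_v-\tilde\phi_v$ lies in $\mathcal W$ and has norm at most $2$. Hence $|u_v(k)|^2\le2\Lambda^2\omega_k+8\ell_k$. The sampling density is $\pi_k=w_k/\|w\|_1$, where
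\begin{equation}\label{eq:w}
w_k=b\,(2\Lambda^2\omega_k+8\ell_k)+\kappa^{-1/2}\sum_{v\in J}p'_v|u_v(k)|^2,\qquad\|w\|_1\lesssim\Delta+K^\varepsilon S .
\end{equation}

\subsection{Admissible supports}

In this subsection all indices other than $k$ range over $J$. Write $I_J=I\cap J$ and $B(j)=B_0(j)\cap J$. Define the $J\times J$ matrix $O_{vi}=\zeta_v'^\star\phi_i$. Its rows have norm at most $1$, and
\begin{equation}\label{eq:O}
|O_{vi}-\zeta_v^\star\phi_i|\le\vartheta,\qquad\|D_{p'}^{1/2}O\|^2\le\kappa .
\end{equation}
Split $O=O^{\rm n}+O^{\rm m}+O^{\rm f}$ as follows. The near part $O^{\rm n}$ holds the entries on the diagonal and on the edges. All other entries have modulus at most $2\vartheta$. Those of modulus above $\kappa^{1/8}$ form the middle part $O^{\rm m}$, and the remaining ones form the far part $O^{\rm f}$.

Let $M_v$ be the support of row $v$ of $O^{\rm m}$, and let $M(j)=\bigcup_{v\in B(j)}M_v$. Note that $|M_v|\le\kappa^{-1/4}$. Each row of $O^{\rm n}+O^{\rm m}$ has $\lesssim\kappa^{-1/4}$ nonzero entries, and $\sum_vp'_v|O_{vi}|^2\le\kappa$ for every $i$. By Cauchy--Schwarz, $\|D_{p'}^{1/2}(O^{\rm n}+O^{\rm m})\|^2\lesssim\kappa^{3/4}$. By \eqref{eq:O}, the same bound holds for $O^{\rm f}$.

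For $1\le s\le b$, let row $j$ of $X^s$ be the row of $O^{\rm f}$ indexed by the $s$-th element of $B(j)$, or zero if there is no such element. The definition of $p'$ gives
\begin{equation}\label{eq:X}
\|D_p^{1/2}X^s\|^2\lesssim\kappa^{3/4}.
\end{equation}

Let $\Theta$ be the set of $\theta\in[0,1]^J$ that satisfy, for all $i$, $s$ and $k$,
\begin{align}
&\sum_{j\in B(i)\cup M(i)}\theta_j\le t,\qquad\sum_{j:\,i\in M(j)}\theta_j\le t,\label{c1}\\
&\max\Big\{\sum_j\theta_j|X^s_{ji}|^2,\ \sum_j\theta_j|X^s_{ij}|^2,\ \|D_\theta^{1/2}X^sD_p^{1/2}\|^2\Big\}\le t\kappa^{1/4},\label{c2}\\
&\Big\|\sum_j\theta_j\sum_{v\in B(j)}u_vu_v^\star\Big\|\le4bt,\label{c3}\\
&\sum_j\theta_j\sum_{v\in B(j)}|u_v(k)|^2\le t\,w_k.\label{c4}
\end{align}
Call $F\subseteq J$ \emph{admissible} if $\frac12\one_F\in\Theta$. Two admissible sets may still interact strongly through $O^{\rm f}$. The decoder only needs to control the interaction with its previous support, which it knows. So for admissible $F$ we define
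\[
\Theta(F)=\{\theta\in\Theta:\ \|D_\theta^{1/2}X^s_{:,F}\|^2\le\kappa^{1/8}\ \text{ for all }s\}.
\]
This set is described by polynomially many linear matrix inequalities.

\begin{lemma}\label{lem:typ}
With probability at least $1-1/K$, both of the following hold.
\begin{enumerate}
\item[(i)] $\one_{I_J}\in\Theta(F)$ for every admissible $F$.
\item[(ii)] $\|D_\theta^{1/2}X^s_{:,I_J}\|^2\le\kappa^{1/8}$ for every $\theta\in\Theta$ and every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F2) it suffices to bound the failure probability by $K^{-3}$ in the Bernoulli model. Each of the $O(K)$ constraints defining $\Theta$ has the form $\|\sum_j\theta_jW_j\|\le tR$ with $0\preceq W_j\preceq R\,\Id$. Using $p_j\le p'_j\le\kappa$ on $J$, together with \eqref{eq:w}--\eqref{eq:X}, we obtain the following bounds, up to constants.
\[
\begin{array}{c|c|l}
\text{constraint}&R&\|\sum_jp_jW_j\|\\\hline
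\eqref{c1}&1&\kappa^{3/4},\ \ \kappa^{3/4}\\
\eqref{c2}&\kappa^{1/4}&\kappa^{3/4},\ \ \kappa,\ \ \kappa^{7/4}\\
\eqref{c3}&4b&\kappa\\
\eqref{c4}&w_k&\kappa^{1/2}w_k
\end{array}
\]
For the second constraint in \eqref{c1} we used
\[
\sum_{j:\,i\in M(j)}p_j\le\kappa^{-1/4}\sum_vp'_v|O_{vi}|^2 .
\]
For \eqref{c3} we used $u_vu_v^\star\preceq2\phi_v\phi_v^\star+2\zeta'_v\zeta_v'^\star$.

In every case (F3) applies with $\mu\lesssim\kappa^{1/2}$. Since $\kappa^{t/2}\le K^{-6}$, we get $\one_{I_J}\in\Theta$ except with probability $O(K^{-4})$.

Now apply Lemma~\ref{lem:sub} with $\tau=2t\kappa^{1/4}$ to each $X^s$ and to its transpose, padded with zeros. For large $K$ the resulting bound $O(L^5\tau)$ is below $\kappa^{1/8}$. For $X^s$, hypothesis \eqref{eq:hyp} holds for all $\theta\in\Theta$ by \eqref{c2}. This gives (ii). For the transpose, it holds for $\theta=\one_F$ with $F$ admissible, by \eqref{c2} and \eqref{eq:X}. This gives $\|X^s_{I_J,F}\|^2\le\kappa^{1/8}$, and hence (i).
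\end{proof}

\subsection{The decoder}

Fix a support $I$ for which the events in \eqref{eq:good} and Lemma~\ref{lem:typ} hold. Fix also $x$ supported in $I$, and $\xi$. Put $G=\Id-O^{\rm n}$, a $J\times J$ matrix.

\begin{lemma}\label{lem:loc}
From any $g\in\C^J$ one can compute, in polynomial time and without knowing $I$, a vector $x^\circ\in\C^J$ with
\[
|x^\circ_j-x_j|\le\frac{50\sqrt t}{\alpha}\ \max_{v\in B(j)}|(g-Gx_J)_v|\qquad(j\in J).
\]
\end{lemma}

\begin{proof}
Fix $j$ and write $e_j$ for the maximum on the right. Let $B^-(j)$ consist of the indices in $J$ reachable from $j$ in at most $2t-1$ steps. Among the vectors $x'$ supported on a good subset of $B(j)$, choose one that minimises
\[
\max_{v\in B^-(j)}|(g-Gx')_v| ,
\]
and set $x^\circ_j=x'_j$. This requires a constant number of convex programmes of constant size.

By \eqref{c1} and \eqref{eq:good}, the vector $x_{B(j)}$ is a candidate. The rows of $G$ indexed by $B^-(j)$ are supported in $B(j)$, so its objective value is at most $e_j$. Thus $h=x'-x_{B(j)}$ satisfies $|(Gh)_v|\le2e_j$ for all $v\in B^-(j)$.

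Suppose $h_j\ne0$. Let $T$ be the set of indices reachable from $j$ by paths inside the support of $h$. Then $|T|\le2t$, so $T\subseteq B^-(j)$. No edge leads from $T$ to the rest of the support, so $(Gh)_T=G_{T,T}h_T$.

The entries of $G_{T,T}$ and $(\tilde A^\star A_0)_{T,T}$ differ by at most $\vartheta$. This follows from \eqref{eq:O} on the diagonal and on edges, and from the definition of an edge elsewhere. Lemma~\ref{lem:pos} now gives
\[
2\sqrt{2t}\,e_j\ge\|G_{T,T}h_T\|\ge(\alpha/8-2t\vartheta)\|h_T\|\ge\alpha|h_j|/16 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
The decoder performs $n_0=\lceil\log_2(1/\eta)\rceil$ iterations. It maintains an admissible set $F$ and an estimate $\hat x$ supported in $H\cup F$. It starts from $F=\emptyset$ and $\hat x=0$. Write
\[
d=x-\hat x,\qquad f=y-A_0\hat x=A_0d+\xi .
\]

\emph{Step 1: correlations.} Let $\Gamma$ be a large constant. A batch consists of $n_1=\lceil\Gamma\|w\|_1\rceil$ independent draws from $\pi$. The average of $\overline{u_v(k)}f_k/\pi_k$ over a batch has mean $u_v^\star f$ and variance at most
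\[
\sigma_v^2:=\Gamma^{-1}\sum_k|u_v(k)|^2|f_k|^2/w_k .
\]
Each iteration uses $n_2=\lceil32\log(2K)\rceil$ fresh batches and takes medians of the real and imaginary parts. Call the result $\gamma_v$, and put $\nu_v=\gamma_v-u_v^\star f$. By the inequalities of Chebyshev and Hoeffding,
\begin{equation}\label{eq:med}
|\nu_v|^2\le8\sigma_v^2\qquad\text{for all }v\in\mathbb K,
\end{equation}
except with probability $2Ke^{-n_2/8}$. Since $n_0\le2K$, the bound \eqref{eq:med} holds in all iterations with probability at least $1-1/K$. We assume this from now on.

All batches can be drawn in advance, so the mask is non-adaptive. By \eqref{eq:w}, it has at most
\[
n_0n_1n_2\lesssim(K^\varepsilon S+\Delta)\log K\log(1/\eta)
\]
rows.

\emph{Step 2: exceptional columns.} For $v\in H$ put $\hat x^+_v=\hat x_v+\gamma_v$. Since $\sum_{v\in H}|\phi_v(k)|^2\le\ell_k\le w_k$,
\begin{equation}\label{eq:H}
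\|(\hat x^+-x)_H\|\le\|\xi\|+\sqrt{8/\Gamma}\,\|f\| .
\end{equation}

\emph{Step 3: local search.} Apply Lemma~\ref{lem:loc} to $g=\gamma_J+G\hat x_J$ to obtain $x^\circ$. For $v\in J$ we have $\Pi_Hu_v=0$, and therefore
\[
(g-Gx_J)_v=-(O^{\rm m}d_J)_v-(O^{\rm f}d_J)_v+u_v^\star\xi+\nu_v .
\]
We bound the four terms for an arbitrary $\theta\in\Theta(F)$.

The vector $d_J$ is supported in $I_J\cup F$. By \eqref{c1}, this set meets each $M_v$ in at most $3t$ indices. Hence
\[
\sum_j\theta_j\max_{v\in B(j)}|(O^{\rm m}d_J)_v|^2
\le12t\vartheta^2\sum_j\theta_j\sum_{i\in M(j)}|d_i|^2
\le12t^2\vartheta^2\|d\|^2 .
\]
For the far part, split $d_J$ into its restrictions to $I_J$ and $F\setminus I_J$. Lemma~\ref{lem:typ}(ii) and the definition of $\Theta(F)$ give
\[
\sum_j\theta_j\sum_{v\in B(j)}|(O^{\rm f}d_J)_v|^2=\sum_s\|D_\theta^{1/2}X^sd_J\|^2\le2b\kappa^{1/8}\|d\|^2 .
\]
By \eqref{c3}, the corresponding sum for $u_v^\star\xi$ is at most $4bt\|\xi\|^2$. By \eqref{c4} and \eqref{eq:med}, the one for $\nu_v$ is at most $8t\|f\|^2/\Gamma$. Minkowski's inequality and Lemma~\ref{lem:loc} now yield
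\begin{equation}\label{eq:head}
\sum_j\theta_j|x_j^\circ-x_j|^2\le\varrho^2\qquad\text{for all }\theta\in\Theta(F),
\end{equation}
where
\[
\varrho=\frac{50\sqrt t}{\alpha}\Big(\big(\sqrt{12}\,t\vartheta+\sqrt{2b}\,\kappa^{1/16}\big)\|d\|+2\sqrt{bt}\,\|\xi\|+\sqrt{8t/\Gamma}\,\|f\|\Big).
\]

\emph{Step 4: the new support.} Let $\theta$ maximise $\sum_j\theta_j|x^\circ_j|^2$ over $\Theta(F)$. This is a semidefinite programme. The set $F^+=\{j:\theta_j\ge1/2\}$ is admissible, because $\frac12\one_{F^+}\le\theta$ and the constraints are monotone. Put $\hat x^+_J=x^\circ_{F^+}$.

By Lemma~\ref{lem:typ}(i), $\one_{I_J}$ is feasible. Since $x$ vanishes outside $I$, optimality and \eqref{eq:head} give
\[
\tfrac12\|x^\circ_{I_J\setminus F^+}\|^2\le\sum_{j\in I_J}(1-\theta_j)|x^\circ_j|^2\le\sum_{j\in J\setminus I}\theta_j|x_j^\circ|^2\le\varrho^2 .
\]
Using \eqref{eq:head} for $\one_{I_J}$ and for $\theta$, we obtain
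\[
\|x_{I_J\setminus F^+}\|\le(1+\sqrt2)\varrho,\qquad\|(x^\circ-x)_{F^+}\|\le\sqrt2\,\varrho .
\]
Thus $\|(\hat x^+-x)_J\|\le3\varrho$.

\emph{Step 5: contraction.} Our choice of $\vartheta$ ensures that $150\sqrt{12}\,t^{3/2}\vartheta/\alpha\le1/4$. We have $\|f\|\le\|d\|+\|\xi\|$. The remaining coefficients of $\|d\|$ in $3\varrho$ and in \eqref{eq:H} add up to at most $1/4$ once $\Gamma$ and $K$ exceed suitable constants. Therefore, for a constant $c_2$,
\[
\|\hat x^+-x\|\le\tfrac12\|\hat x-x\|+c_2\|\xi\| .
\]
After $n_0$ iterations the error is at most $\eta\|x\|+2c_2\|\xi\|$. By \eqref{eq:good} and Lemma~\ref{lem:typ}, the supports for which this argument applies have probability at least $1-2^{t+3}\delta-1/K$.
\end{proof}

\end{document}
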